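# Variance Reduction for Nonconvex Composition Optimization under General Inner Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced algorithms find an $\epsilon$-stationary point of $f(\mathbb E g_\xi(x))$ with $\mathcal O(\epsilon^{-3})$ samples when the range of $g$ carries the Euclidean norm. This paper asks what happens under other norms, such as $\ell_1$, in which averaging need not reduce the estimation error at all. We show that $\mathcal O(\epsilon^{-4})$ samples suffice for every norm, with no dependence on the dimension or the geometry. This rate is optimal up to logarithms: we construct problems, with $f$ smooth on a convex set containing all inner values, on which every algorithm making polynomially many evaluations needs $\widetilde\Omega(\epsilon^{-4})$ samples. The lower bound holds even if every $g_\xi$ is affine, is revealed completely and can be reused. In contrast, if $f$ has a Lipschitz Hessian, the rate $\mathcal O(\epsilon^{-3})$ is restored for every norm.

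## 1 Introduction

We study the online composition problem

$$
(\mathbb E^2):\quad \min_{x\in\mathbb R^d}\Phi(x)=F(x)+r(x),\qquad F=f\circ g,\quad f=\mathbb E_\eta f_\eta,\quad g=\mathbb E_\xi g_\xi ,
$$

where $g_\xi:\mathbb R^d\to\mathbb R^p$ and $r$ is convex. The case of deterministic $f$ is called $(\mathbb E^1)$.

After the work of Wang et al. (2017), Ghadimi et al. (2020) obtained the sample complexity $\mathcal O(\epsilon^{-4})$ using moving averages. Recursive variance reduction improved it to $\mathcal O(\epsilon^{-3})$ (Zhang & Xiao, 2019), and the MVRC algorithms of Chen & Zhou (2020) attain that rate with momentum.

MVRC never uses an inner product on $\mathbb R^p$. It only averages inner values and applies the chain rule, so its iterates are invariant under linear changes of the inner coordinates. Its analysis, however, is Euclidean.

This matters when $g(x)$ is a histogram or an occupancy measure and $f$ is smooth in total variation. Converting the constants to the Euclidean norm costs powers of $p$. Moreover, the usual proof step, showing that the estimate of $g(x)$ is accurate, is then false: the empirical distribution of $B\ll p$ uniform draws has $\ell_1$ error close to $2$. Two questions follow.

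- *Is there a sample complexity bound that holds for all inner norms and does not depend on $p$?*
- *If so, does variance reduction still improve it?*

### 1.1 Our Contributions

We first show that the gradient of a mini-batch objective has mean squared error $\mathcal O(1/B)$ under every norm, although the inner estimate itself may be inaccurate. This gives the complexity $\mathcal O(\epsilon^{-4})$.

Our main result is a matching lower bound for arbitrary randomized algorithms. Thus the improvement from $\epsilon^{-4}$ to $\epsilon^{-3}$ depends on the geometry of the inner space. The hard problems have constant, noiseless Jacobians.

Finally, we show that one more derivative of $f$ removes this obstruction for all norms.

| Inner norm | Outer function | Sample complexity | Source |
|---|---|---|---|
| Euclidean | Lipschitz gradient | $\mathcal O(\epsilon^{-3})$ | Zhang & Xiao; Chen & Zhou |
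| Any | Lipschitz gradient | $\mathrm{poly}(p)\,\epsilon^{-3}$ | the same, by norm equivalence |
| Any | Lipschitz gradient | $\mathcal O(\epsilon^{-4})$ | **Theorem 1** |
| Any | Lipschitz Hessian | $\mathcal O(\epsilon^{-3})$ | **Theorem 2** |
| $\ell_2\oplus\ell_1$ | Lipschitz gradient | $\widetilde\Omega(\epsilon^{-4})$ | **Theorem 3** |

### 1.2 Related works

**Stochastic composition optimization:** Hu et al. (2020) apply SGD and SpiderBoost to mini-batch objectives in conditional stochastic optimization, using Euclidean bias bounds. Our algorithm follows that idea, with the recursion of Nguyen et al. (2017) and Fang et al. (2018). What is new in the upper bounds is that they hold under every norm. Wu & Grimmer (2024) treat Jacobians in the spectral norm, with logarithmic dependence on the dimension and a Euclidean inner space.

**Lower bounds:** We use hidden rotations and flat gates from Carmon et al. (2020), rare informative samples from Arjevani et al. (2023), and reverse stick-breaking weights as in Chen et al. (2026). That last work and Peng et al. (2026) give lower bounds for reusable smooth samples, which match the variance-reduced rates. Our bound exceeds the variance-reduced rate. The idea of identifying an algorithm's samples and then making them useless comes from adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015). Here it is carried out by one fixed smooth objective.

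## 2 Mini-batch Objectives for Solving $(\mathbb E^2)$ under Any Norm

### 2.1 Algorithm Design

A batch $\mathcal A$ consists of $B$ samples of $\xi$ and $B$ samples of $\eta$, all independent. Let $g_{\mathcal A}$ and $f_{\mathcal A}$ be the batch averages, and let $F_{\mathcal A}=f_{\mathcal A}\circ g_{\mathcal A}$. Algorithm 1 uses a normalized step like that of MVRC-2, but carries no estimate of $g$ between iterations.

> **Algorithm 1.** Input: $x_0,\epsilon,\lambda,B,\tau,T$. For $t=0,\dots,T-1$:
>
> 1. If $t \bmod \tau=0$, let $\widetilde\nabla_t$ be the average of $\nabla F_{\mathcal A}(x_t)$ over $\tau$ fresh batches.
> 2. Otherwise, draw one fresh batch and let $\widetilde\nabla_t=\widetilde\nabla_{t-1}+\nabla F_{\mathcal A}(x_t)-\nabla F_{\mathcal A}(x_{t-1})$.
> 3. Let $\widetilde x=\mathrm{prox}_{\lambda r}(x_t-\lambda\widetilde\nabla_t)$, $\ \theta_t=\min\{1,\epsilon\lambda/\|\widetilde x-x_t\|\}$ and $x_{t+1}=x_t+\theta_t(\widetilde x-x_t)$.
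>
> Output: $x_\zeta$, with $\zeta$ uniform on $\{0,\dots,T-1\}$.

### 2.2 Convergence Analysis in Nonconvex Optimization

The space $\mathbb R^d$ is Euclidean, and $\mathbb R^p$ carries an arbitrary norm $\|\cdot\|_Y$. Derivatives are measured in the induced dual and operator norms.

**Assumption 1.** A closed convex set $\mathcal Y\subseteq\mathbb R^p$ contains every value $g_\xi(x)$, and:

1. On $\mathcal Y$, every $\nabla f_\eta$ is bounded by $l_f$ and is $L_f$-Lipschitz.
2. Every $g_\xi'$ is bounded by $l_g$ and is $L_g$-Lipschitz.
3. $\mathbb E\|g_\xi(x)-g(x)\|_Y^2\le\sigma_g^2$ for all $x$.
4. $r$ is closed and convex, and $\Phi(x_0)-\inf\Phi\le\Delta$.

For the Euclidean norm, allowing $\mathcal Y\ne\mathbb R^p$ does not affect the rate $\mathcal O(\epsilon^{-3})$, because projecting the inner estimate onto $\mathcal Y$ is nonexpansive.

**Evaluation metric:** We use $\mathcal G_\lambda(x)=\lambda^{-1}\big(x-\mathrm{prox}_{\lambda r}(x-\lambda\nabla F(x))\big)$. Throughout,

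$$L_F=l_g^2L_f+l_fL_g,\qquad \sigma_0^2=6l_f^2l_g^2+8L_FL_f\sigma_g^2 .$$

**Theorem 1 (Any norm).** *Let Assumption 1 hold. Choose $\tau=1$, $\lambda=1/L_F$, $B=\lceil\sigma_0^2\epsilon^{-2}\rceil$ and $T=\lceil\Delta/(\lambda\epsilon^2)\rceil$. Then $\mathbb E\|\mathcal G_\lambda(x_\zeta)\|\le4\epsilon$. The sample complexity is $\mathcal O(BT)=\mathcal O(\epsilon^{-4})$.*

**Theorem 2 (Lipschitz Hessian).** *Suppose also that every $\nabla^2f_\eta$ is $H_f$-Lipschitz on $\mathcal Y$. Let*

$$b=\tfrac12H_fl_g\sigma_g^2+2L_fl_g\sigma_g,\qquad W^2=18L_F^2+4(L_fL_g+l_g^2H_f)^2\sigma_g^2 .$$

*Choose $\tau=B=\lceil2(\sigma_0+b)/\epsilon\rceil$, $\lambda=1/(2W)$ and $T=\lceil\Delta/(\lambda\epsilon^2)\rceil$. Then $\mathbb E\|\mathcal G_\lambda(x_\zeta)\|\le4\epsilon$. The sample complexity is $\mathcal O(B^2+BT)=\mathcal O(\epsilon^{-3})$.*

Neither bound involves $p$, even logarithmically. Both cover the $\ell_1$, $\ell_\infty$, nuclear and spectral norms.

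## 3 A Matching Lower Bound for $(\mathbb E^1)$

An algorithm may draw samples, each of which reveals the entire mapping $g_\xi$. It may also evaluate $(f,\nabla f)$ at any points of $\mathcal Y$. It can be adaptive and randomized, with unlimited memory and computation.

**Theorem 3 (Lower bound).** *There are universal constants $C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let the integer $Q\ge1/\epsilon$ satisfy $\epsilon(\log Q)^C\le1$. For suitable $d$ and $p$, take*

$$\mathcal Y=\mathbb R^d\times\mathbb R_+^{p-d},\qquad\|(x,e)\|_Y=\|x\|_2+\|e\|_1 .$$

*Suppose an algorithm makes fewer than $Q$ outer evaluations and draws at most $\epsilon^{-4}(\log Q)^{-C}$ samples. Then its output satisfies $\mathbb E\|\nabla F(\widehat x)\|>\epsilon$ on some instance of $(\mathbb E^1)$ with*

$$r\equiv0,\qquad g_\xi(x)=(x,e_\xi),\qquad l_f,\ L_f,\ l_g,\ \sigma_g,\ \Delta\le1 .$$

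Taking $Q$ polynomial in $1/\epsilon$ shows that Theorem 1 is optimal up to logarithms. Neither momentum nor variance reduction can improve its exponent on this class.

**Idea of the proof:** The objective has about $\epsilon^{-2}$ stages, and about an $\epsilon^2$ fraction of the samples are informative. One informative sample shows the way through a stage, but leaves a small mark on the iterate. To finish the stage, the algorithm must double its coordinates $\mathcal O(\log Q)$ times. This makes the mark large enough for a smooth function to detect, and the marked sample is disabled in all later stages. Hence each stage uses up a new informative sample.

## 4 Conclusion

Over all inner norms, the sample complexity of nonconvex composition optimization with polynomially many evaluations is $\widetilde\Theta(\epsilon^{-4})$. It falls to $\mathcal O(\epsilon^{-3})$ when the outer Hessian is Lipschitz. Our hard outer function is smooth on $\mathcal Y$ but not on all of $\mathbb R^p$, so for the subclass $\mathcal Y=\mathbb R^p$ we prove only the upper bounds. That subclass and the finite-sum problem remain open.

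# Supplemental Materials

## A Auxiliary Lemmas for Proving Theorems 1 & 2

Write $\mathrm{Var}\,Z=\mathbb E\|Z-\mathbb EZ\|^2$. We use the Efron–Stein inequality (Steele, 1986). If $Z\in\mathbb R^d$ is a function of independent variables and $Z^{(i)}$ is obtained by resampling the $i$-th one, then $\mathrm{Var}\,Z\le\frac12\sum_i\mathbb E\|Z-Z^{(i)}\|^2$.

**Lemma 1.** *Under Assumption 1, $\mathbb E\|\nabla F_{\mathcal A}(x)-\nabla F(x)\|^2\le\sigma_0^2/B$.*

*Proof.* The points $Y_k=\frac1B\big(\sum_{i\le k}g_{\xi_i}(x)+(B-k)g(x)\big)$ form a martingale in $\mathcal Y$. The linear Taylor term has mean zero, so

$$|\mathbb Ef(Y_k)-\mathbb Ef(Y_{k-1})|\le L_f\sigma_g^2/(2B^2).$$

Thus $\psi=\mathbb EF_{\mathcal A}-F$ satisfies $|\psi|\le L_f\sigma_g^2/(2B)$ everywhere. Since $\nabla\psi$ is $2L_F$-Lipschitz,

$$\|\nabla\psi(x)\|^2\le4L_F(\psi(x)-\inf\psi)\le4L_FL_f\sigma_g^2/B .$$

Resampling one $\xi$ changes $\nabla F_{\mathcal A}(x)$ by at most $(2l_fl_g+l_gL_f\|g_\xi(x)-g_{\xi'}(x)\|_Y)/B$. Resampling one $\eta$ changes it by at most $2l_fl_g/B$. Hence its variance is at most $(6l_f^2l_g^2+4l_g^2L_f^2\sigma_g^2)/B$. Adding the squared bias proves the claim. ∎

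**Lemma 2.** *Under the assumptions of Theorem 2,*

$$\|\mathbb E\nabla F_{\mathcal A}(x)-\nabla F(x)\|\le\frac bB,\qquad \mathrm{Var}\big(\nabla F_{\mathcal A}(x)-\nabla F_{\mathcal A}(x')\big)\le\frac{W^2\|x-x'\|^2}B .$$

*Proof.* Define $J_k$ like $Y_k$, with Jacobians in place of values. The increment of $J_k^\top\nabla f(Y_k)$ is a mean-zero linear term plus a remainder of norm at most

$$L_f\|J_k-J_{k-1}\|\,\|Y_k-Y_{k-1}\|_Y+\tfrac12l_gH_f\|Y_k-Y_{k-1}\|_Y^2 .$$

This has expectation at most $b/B^2$, which gives the first bound.

For the second, let $e=g_{\xi'}-g_\xi$ and $g^u=g_{\mathcal A}+ue/B$ for $u\in[0,1]$. Then

$$B\,\partial_u\nabla(f_{\mathcal A}\circ g^u)=e'^\top\nabla f_{\mathcal A}(g^u)+(g^u)'^\top\nabla^2f_{\mathcal A}(g^u)\,e .$$

The values of this expression at $x$ and $x'$ differ by at most

$$\big(4L_F+(L_fL_g+l_g^2H_f)\|e(x)\|_Y\big)\|x-x'\|.$$

Resampling one $\eta$ changes the gradient difference by at most $2L_F\|x-x'\|/B$. Now apply Efron–Stein. ∎

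**Lemma 3.** *If $\lambda\le1/L_F$ and $\mathbb E\|\widetilde\nabla_t-\nabla F(x_t)\|\le\epsilon$ for all $t$, then $\mathbb E\|\mathcal G_\lambda(x_\zeta)\|\le3\epsilon+\Delta/(\lambda\epsilon T)$.*

*Proof.* Let $a_t=\|\widetilde x-x_t\|/\lambda$ and $e_t=\|\widetilde\nabla_t-\nabla F(x_t)\|$. Convexity of $r$, optimality of $\widetilde x$ and smoothness of $F$ give

$$\Phi(x_{t+1})-\Phi(x_t)\le\lambda\big(-a_t\min\{a_t,\epsilon\}+\epsilon e_t+\epsilon^2/2\big).$$

Use $a_t\min\{a_t,\epsilon\}\ge\epsilon a_t-\epsilon^2/4$ and $\|\mathcal G_\lambda(x_t)\|\le a_t+e_t$, and sum over $t$. ∎

## B Proof of Theorems 1 & 2

Theorem 1 follows from Lemmas 1 and 3.

For Theorem 2, the error $\widetilde\nabla_t-\nabla(\mathbb EF_{\mathcal A})(x_t)$ is a martingale within each epoch. Every step has length at most $\lambda\epsilon$. By Lemmas 1 and 2, the second moment of the error is at most

$$\frac{\sigma_0^2}{B\tau}+\frac{\tau W^2\lambda^2\epsilon^2}{B}=\frac{\sigma_0^2}{B^2}+\frac{\epsilon^2}4.$$

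Therefore $\mathbb E\|\widetilde\nabla_t-\nabla F(x_t)\|\le(\sigma_0+b)/B+\epsilon/2\le\epsilon$, and Lemma 3 applies. ∎

## C Construction of the Hard Instance

Let $Q$ be large and $1\le m<Q^2$. Set

$$s=\lceil7\log_2Q\rceil,\qquad R=C_0s,\qquad M=mQ,$$

where $C_0$ is a large universal constant. From now on, $c>0$ and the constants in $\mathcal O(\cdot)$ are universal. A dimension $D$ is chosen after these parameters, and $o(1)$ refers to $D\to\infty$.

Call a function *tame* if its value, its gradient and the Lipschitz constant of its gradient are bounded by $R^{\mathcal O(1)}$. Second-derivative bounds are understood almost everywhere along lines.

**Hidden vectors.** The elements of $[M]$ are *members*, and the elements of $\mathcal S=\{S\subseteq[M]:|S|\le m\}$ are *cells*. A cell records a set of disabled members. Distinct columns of a Haar-random orthogonal $D\times D$ matrix $O$ supply the vectors

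$$u_{t,S},\quad\mu_{t,S},\quad w_{t,S,i,l}\qquad(0\le t\le m+1,\ S\in\mathcal S,\ i\notin S,\ l\in[Q]).$$

Member $i$ sees a marked copy of $\mu_{t,S}$:

$$\nu_{t,S,i}=\mu_{t,S}+\frac1Q\sum_{l=1}^Qw_{t,S,i,l}\quad(i\notin S),\qquad \nu_{t,S,i}=0\quad(i\in S).$$

For the analysis, we add an ideal member $*$ with $\nu_{t,S,*}=\mu_{t,S}$. Let $\delta=1/(10\sqrt{M|\mathcal S|})$ and define

$$P_{t,i}a=(\langle a,\nu_{t,S,i}\rangle)_S,\qquad U(v)=\Big(1+\sum_S(v_S-\delta)_+^2\Big)^{1/2},$$

$$V_{t,i}(a)=U(P_{t,i}a)-(\|a\|-4R)_+^2/R .$$

The gradient of $U$ is nonnegative and has norm at most $1$. Its norm is at least $\sqrt3/2$ where $U\ge2$. Also $\|\nabla^2U\|\le1/U$.

**Encoding and decoding.** For $A\in\mathbb R^D$, let

$$\iota(A)=R\,2^{-D/2}\big(\cos(\langle\sigma,A\rangle/R),\ \sin(\langle\sigma,A\rangle/R)\big)_{\sigma\in\{\pm1\}^D}.$$

Moments of random signs give $\|\iota\|=R$, $\ \iota'^\top\iota'=\mathrm{Id}$, $\ \|\iota''\|\le\sqrt3/R$ and $\|\iota'''\|=\mathcal O(R^{-2})$.

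Suppose $\|y-\iota(\bar A)\|\le R/100$. On the ball of radius $R/10$ about $\bar A$, the map $A\mapsto A+\iota'(A)^\top(y-\iota(A))$ has derivative $\iota''(A)^\top(y-\iota(A))$, whose norm is below $1/2$. So it has a unique fixed point, the *decoding of $y$ near $\bar A$*. This point lies within $2\|y-\iota(\bar A)\|$ of $\bar A$ and is locally independent of $\bar A$. By implicit differentiation, its first derivative in $y$ is at most $2$ and its second derivative is $\mathcal O(1/R)$.

**The amplifier.** Given a function $V$ and blocks $y_0,\dots,y_s$, set $A_0=y_0$ and $r_0=0$. If $A_{j-1}$ is defined, let $r_j=y_j-\iota(2A_{j-1})$. If moreover $\|r_j\|<10$, let $A_j$ be the decoding of $y_j$ near $2A_{j-1}$. Put

$$a_j=2^{-j}A_j,\qquad v_j=2^j(R-V(a_j))_+,\qquad E_j=\sum_{k\le j}(\|r_k\|^2+v_k^2),$$

with $E_j=\infty$ when $A_j$ is undefined. Note that $\|a_j-y_0\|\le20$, and that $A_j$ involves no hidden vector.

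Fix a smooth nonincreasing $\gamma$ with $\gamma=1$ on $[0,1]$, $\gamma(2)\ge1/2$, $\gamma'\le-c$ on $[2,30]$, and $\gamma=0$ on $[31,\infty]$. Define

$$N_V(y)=-\sqrt{1+v_0^2}+\sum_{j<s}\gamma(E_j)\Big(12R-\sqrt{1+\|r_{j+1}\|^2}\Big)+\gamma(E_s).$$

Any term with a vanishing factor $\gamma$ is zero.

**The tests.** Fix a smooth nondecreasing $\omega$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. Let $\Lambda=m+1$. For a stage $t$ and a member $k$, define

$$T_{k,l}(A)=\Big(\sum_{(S,i):\,k\in S\cup\{i\}}(|\langle A,w_{t,S,i,l}\rangle|-\delta)_+^2\Big)^{1/2},$$

$$\vartheta_k(A)=\omega\Big(\sum_{l=1}^Q\big(T_{k,l}(A)/\Lambda-3l\big)_+^2\Big),\qquad \Psi_{t,S}(A)=\prod_{k\in S}\sin\vartheta_k\prod_{k\notin S}\cos\vartheta_k\quad(S\in\mathcal S).$$

**The stages.** The variable is $x=(y_0,\dots,y_s,z_1,\dots,z_{m+1})$, with $z_t\in\mathbb R^D$. Fix a smooth, $1$-Lipschitz radial map $\phi$ with $\|\phi''\|=\mathcal O(1)$ and $\|\phi\|\le10R$, which is the identity on the ball of radius $9R$. *Except in the penalty $\chi$ below, every block is first passed through $\phi$.*

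Let $Z_t=(\langle z_t,u_{t,S}\rangle)_S$ for $t\ge1$. Let $Z_0$ have entry $5$ at $S=\emptyset$ and zeros elsewhere. Put

$$b_t=\sin^2\omega(U(Z_t)-2),\qquad \pi_t=b_t\prod_{t'>t}(1-b_{t'}).$$

Computing $E_s$ from $V_{t,i}$, define

$$h_{t,i}=N_{V_{t,i}}(y)+\kappa\Big[U(Z_t+P_{t,i}y_0)-U(-P_{t,i}y_0)+\gamma(E_s)\langle\Psi_t(A_s),Z_{t+1}\rangle\Big],\tag{1}$$

$$h_i=\sum_{t=0}^m\pi_th_{t,i},\qquad H_0=3K\sum_{\text{blocks }x_b}\chi(x_b)-K\sum_{t=1}^{m+1}\Gamma(U(Z_t)),\qquad H=H_0-\frac1M\sum_{i=1}^Mh_i .$$

Here $\chi(a)=\sqrt{1+(\|a\|-8R)_+^2}-1$. The smooth function $\Gamma$ has $0\le\Gamma'\le1$, with $\Gamma'=1$ on $[1,4]$ and $\Gamma'=0$ on $[5,\infty)$.

By Lemma 4 below, we can take $\kappa=R^{-\mathcal O(1)}\le R^{-2}$ so small that $\kappa$ times the bracket in (1) has gradient norm at most $R^{-2}$. We then take $K=R^{\mathcal O(1)}$ with $K\ge3(1+\|\nabla h_i\|)$ everywhere, for all $i$ including $*$.

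## D Auxiliary Lemmas for Proving Theorem 3

**Lemma 4 (Regularity).** *The bracket in (1) and each $h_i$ are tame. The gradient of $H_0$ is $R^{\mathcal O(1)}$-Lipschitz and bounded by $R^{\mathcal O(1)}\sqrt m$. Moreover, $H(0)-\inf H\le R^{\mathcal O(1)}m$.*

*Proof.* Locally, $A_j$ is a function of $y_j$ alone, with first and second derivatives $\mathcal O(1)$. The same bounds hold for $A\mapsto2^jV(2^{-j}A)$ on the relevant ball. The factor $\gamma(E_j)$ vanishes near every point where $A_j$ is undefined. Hence $N_V$ is tame.

Consider the unit vector $\Psi(\vartheta)=\bigotimes_k(\cos\vartheta_k,\sin\vartheta_k)$. Orthogonality of the differentiated factors gives

$$\|\Psi'[h]\|=\|h\|,\qquad\|\Psi''[h,h]\|\le2\|h\|^2.\tag{2}$$

The argument of $\omega$ in $\vartheta_k$ is the squared distance from $A/\Lambda$ to a convex set. Each coordinate $\langle A,w\rangle$ enters at most $m+1=\Lambda$ of the angles. So $A\mapsto(\vartheta_k)_k$ has first and second derivatives $\mathcal O(1)$ in $\ell_2$, and the bracket is tame.

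The weights $\pi_t$ are sums of disjoint groups of squared entries of such a product vector, whose angles depend on separate blocks. By (2), the vector $(\pi_t)_t$ and its first two derivatives are $\mathcal O(1)$ in $\ell_1$. Hence $h_i$ is tame.

The remaining bounds hold because $H_0$ is a sum over separate blocks. ∎

**Lemma 5.** *Let $\lambda\ge0$, with $\lambda=0$ unless $\|a\|\ge4R$.*

1. *Let $a$ have coordinates $v$ in an orthonormal family indexed by $\mathcal S$, with $U(v)\le1.9R$. If $n$ is a nonnegative combination of that family, then $\|n-\lambda a\|\ge\|n\|/2$.*
2. *If $U(P_{t,*}a)\ge2$ and $V_{t,*}(a)\le5R/4$, then $\|\nabla V_{t,*}(a)-\lambda a\|\ge1/3$.*

*Proof.* In item 1, $\langle n,a\rangle\le\|n\|\|v_+\|\le2R\|n\|$. So if $\lambda>0$, the angle between $n$ and $a$ is at least $60^\circ$.

In item 2, write $\nabla V_{t,*}=n-\lambda'a$, where $\sqrt3/2\le\|n\|\le1$. If $U\le1.9R$, use item 1. Otherwise $(\|a\|-4R)_+^2\ge0.65R^2$, so $\lambda'\|a\|\ge1.6$. ∎

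**Lemma 6 (The amplifier does not stall).** *Let $V=V_{t,*}$. Suppose that all blocks have norm below $9R$, that $E_0\le31$, and that $E_s\ge2$. Then there is a unit direction along which $N_V$ increases at rate at least $c/R$ and $\sum_j\chi(y_j)$ does not increase.*

*Proof.* Where $|V-R|\le R/4$, we have $\|\nabla^2V\|=\mathcal O(1/R)$, and $\|\nabla V\|\ge1/3$ by Lemma 5.

Let $J$ be the last index with $E_J\le31$. Move $a_J$ a distance $4v_J2^{-J}$ along $\nabla V(a_J)$. This gives a point $a^*$ with $V(a^*)\ge R$. Put $D_j=2^ja^*-A_j$. Then $\|D_J\|\le24$ and $2D_{j-1}=D_j+A_j-2A_{j-1}$, so $\|D_j\|\le24$ for all $j\le J$.

Take the velocity $\dot y_0=D_0$ and $\dot y_j=\iota(2^ja^*)-y_j$ for $1\le j\le\min\{J+1,s\}$, leaving the other blocks fixed. Its norm is $\mathcal O(R)$. The point $\iota(2^ja^*)$ decodes to $2^ja^*$, so Taylor expansion gives

$$\dot A_j=D_j+\mathcal O(1/R)\quad(j\le J),\qquad\dot r_j=-r_j+\mathcal O(1/R)\quad(j\le \min\{J+1,s\}).$$

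If $j\le J$ and $v_j>0$, then also

$$\dot v_j=-2^j\big(V(a^*)-V(a_j)\big)+\mathcal O(1/R)\le-v_j+\mathcal O(1/R).$$

Thus $\dot E_j\le-2E_j+\mathcal O(s/R)$ for $j\le J$. For large $C_0$, this is at most $-1$ whenever $\gamma'(E_j)\neq0$. The gates after $J$ vanish locally. Therefore

$$\dot N_V\ge\frac{v_0^2}{\sqrt{1+v_0^2}}+\sum_j|\gamma'(E_j)|+\sum_{j<s}\frac{\gamma(E_j)\|r_{j+1}\|^2}{\sqrt{1+\|r_{j+1}\|^2}}-\mathcal O(s/R).$$

Let $j$ be the first index with $E_j\ge2$.

- If $j=0$, the first term is at least $c$.
- If $E_j\le30$, the second term is at least $c$.
- Otherwise $\|r_j\|\ge c$. Indeed, either $\|r_j\|\ge10$, or $v_j\le2v_{j-1}+\mathcal O(\|r_j\|)$ gives $30<E_j\le9E_{j-1}+\mathcal O(\|r_j\|^2)$. Since $\gamma(E_{j-1})\ge1/2$, the third term is at least $c$.

So $\dot N_V\ge c$ for large $C_0$.

Finally, $V(y_0)\ge R-6$ forces $\|y_0\|<7R$, and $\|y_j\|\le R+6$ for $1\le j\le J$. So $\chi$ is flat on these blocks. Block $J+1$, if present, moves toward a minimizer of the convex function $\chi$. ∎

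**Lemma 7 (Large gradient).** *Suppose that $U(Z_{m+1})<2$, and that $\|\Psi_t(A_s)\|=1$ for every $t$ if $A_s$ is defined. Then $\|\nabla(h_*-H_0)(x)\|\ge\kappa/(13R)$.*

*Proof.* If some block has norm at least $9R$, its gradient has norm at least $2.9K-K-K/3$. So assume that all blocks are smaller, in which case $\phi$ is the identity.

If $U(Z_t)\in[2,4]$ for some $t\ge1$, Lemma 5 shows that the gradient in $z_t$ has norm at least $\sqrt3K/4-K/3$. So assume that this does not occur either.

Let $t\le m$ be the last index with $U(Z_t)>4$. Near $x$ we have $h_*=h_{t,*}$ and $U(Z_{t+1})<2$. Write $v=P_{t,*}y_0$. There are four cases.

1. *$U(v)<2$.* All gates $\gamma$ vanish. The gradient in $y_0$ is $n-\lambda y_0$, where $n$ is a nonnegative combination of the $\mu_{t,S}$. Coordinatewise,
$$(Z_t+v-\delta)_++(-v-\delta)_+\ge(Z_t-2\delta)_+.$$
The right side has norm at least $3$. Both values of $U$ in the bracket of (1) are at most $19R$, so $\|n\|\ge3\kappa/(19R)$. Apply item 1 of Lemma 5.
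2. *$U(v)\ge2$ and $E_0>31$.* The gates vanish again. By item 2 of Lemma 5, the gradient in $y_0$ has norm at least $0.3-R^{-2}$.
3. *$E_0\le31$ and $E_s\ge2$.* Lemma 6 gives the lower bound $c/R-R^{-2}$.
4. *$E_s<2$.* The gradient in $z_{t+1}$ is $n-\lambda z_{t+1}$. Here $n$ is a combination of the $u_{t+1,S}$ with coefficients at least $\kappa\Psi_{t,S}/2$. Item 1 of Lemma 5 gives the lower bound $\kappa/4$. ∎

Now fix a set $I\subseteq[M]$ of at most $m$ sampled members. Call $(t,S)$ *admissible* if $S\subseteq I$ and $|S|\ge t$. Define the known vectors

$$\mathcal K_q=\{u_{t,S}:(t,S)\text{ admissible}\}\cup\{\nu_{t,S,i},\ w_{t,S,i,l}:(t,S)\text{ admissible},\ i\in I\setminus S,\ l<q\}.$$

Let $\mathcal N_q$ be the orthogonal complement of $\mathcal K_q$ within the span of all hidden vectors. Call $x$ *$q$-good* if every $\phi(z_t)$ and every defined $A_j$ has projection onto $\mathcal N_q$ of norm at most $D^{-1/4}$.

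**Lemma 8 (Each stage uses up a member).** *Let $x$ be $q$-good, with $q\le Q$ and $D$ large.*

1. *Near $x$, the functions $H_0$ and $h_i$ for $i\in I$ are unchanged if every vector $u,\nu,w$ outside $\mathcal K_{q+1}$ is replaced by zero.*
2. $\|\nabla H(x)\|\ge\kappa/(20R)$.

*Proof.* *Item 1.* For nonadmissible $(t,S)$, the coordinates of $Z_t$ and $P_{t,i}a_j$ are $o(1)$. They are below $\delta/2$, so they do not affect any occurrence of $U$.

Likewise, the tests ignore $w_{t,S,i,l}$ unless $(t,S)$ is admissible and $i\in I$. In particular, $\vartheta_k=0$ for $k\notin I$.

Fix $t$, and suppose that $A_s$ is defined. For $l>q$, the vector $w_{t,S,i,l}-w_{t,S,i,q}$ lies in $\mathcal N_q$. Hence $T_{k,l}(A_s)=T_{k,q}(A_s)+o(1)$. Let

$$\mathcal B=\{k\in I:\ T_{k,q}(A_s)>(3q+1)\Lambda\}.$$

For $k\in\mathcal B$, the term $l=q$ already forces $\vartheta_k=\pi/2$. For $k\notin\mathcal B$, all terms with $l>q$ vanish. So the tests do not need the vectors with $l>q$.

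It remains to check that the last term of (1) involves only admissible $u_{t+1,S}$. This term vanishes locally unless $E_s<32$. Since $\Psi_t$ is supported on cells with $\mathcal B\subseteq S\subseteq I$, it suffices to show that $E_s<32$ implies $|\mathcal B|\ge t+1$.

If $E_s<32$, then $\|P_{t,i}a_s\|\ge R-2$. The marks contribute at most $11R/\sqrt Q$ to this norm. Therefore

$$\sum_{S:\,(t,S)\text{ admissible}}\langle a_s,\mu_{t,S}\rangle^2\ge2 .$$

For each admissible $(t,S)$, the vector

$$\frac1Q\mu_{t,S}-\sum_{i'\in I\setminus S}w_{t,S,i',q}$$

is orthogonal to $\mathcal K_q$. Its inner product with $a_s$ is therefore $o(1)$. By Cauchy–Schwarz and $A_s=2^sa_s$,

$$\sum_{S:\,(t,S)\text{ admissible}}\ \sum_{i'\in I\setminus S}\langle A_s,w_{t,S,i',q}\rangle^2\ge\frac{4^s}{mQ^2}.\tag{3}$$

Every set $S\cup\{i'\}$ in this sum has at least $t+1$ elements. If $|\mathcal B|\le t$, each such set contains a member of $I\setminus\mathcal B$. The left side of (3) is then at most $m(4Q\Lambda)^2$. This contradicts $2^s\ge Q^7>4mQ^2\Lambda$.

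*Item 2.* No pair $(m+1,S)$ is admissible, so $U(Z_{m+1})=1$. Since $\vartheta_k=0$ outside $I$, we have $\|\Psi_t(A_s)\|=1$. Thus Lemma 7 applies.

For $i\notin I$, we have $P_{t,i}a_j=P_{t,*}a_j+o(1)$. Only admissible cells contribute to the derivatives of $U$, and these cells do not contain $i$. On them, $P_{t,i}^\top-P_{t,*}^\top$ has norm $Q^{-1/2}$. By the chain rule and the bounds in Lemma 4,

$$\|\nabla h_i(x)-\nabla h_*(x)\|\le R^{\mathcal O(1)}Q^{-1/2}+o(1).$$

The members of $I$ have total weight at most $1/Q$ in $H$. Since $R=\mathcal O(\log Q)$, both errors are negligible compared with $\kappa/R$. ∎

## E Proof of Theorem 3

**Hiding the unsampled members.** The gradient of the outer function will expose every function it contains, so we hide the members among decoys.

Create labels $(i,n)\in[M]\times[n_0]$. For each $i$, choose a secret index $n_i$ uniformly. Also choose a Haar-random orthogonal matrix $R_i$ conditioned on $\|R_i-\mathrm{Id}\|\le1/D$. Set $O_{i,n_i}=R_iO$, and let all other $O_{i,n}$ be independent Haar matrices.

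Let $h_{i,n}$ be $h_i$ built from $O_{i,n}$ in place of $O$, and put $\widetilde H=H_0-\frac1M\sum_ih_{i,n_i}$. The matrices $R_i$ change all relevant vectors and coordinates by $o(1)$. Hence Lemma 8 also holds for $h_{i,n_i}$ and $\widetilde H$.

**The composition problem.** For $e\in\mathbb R_+^{[M]\times[n_0]}$, define

$$\widetilde f(x,e)=H_0(x)-\frac{2\sum_{i,n}e_{i,n}h_{i,n}(x)}{1+\sum_{i,n}e_{i,n}} .$$

On the orthant, the map $e\mapsto e/(1+\sum e_{i,n})$ and its first two derivatives are $\mathcal O(1)$ in $\ell_1$. By Lemma 4, there is $P=R^{\mathcal O(1)}\ge20R/\kappa$, independent of $m$, $D$ and $n_0$, such that in the norm $\|\cdot\|_Y$

$$\|\nabla\widetilde f\|\le P\sqrt m,\qquad\mathrm{Lip}(\nabla\widetilde f)\le P,\qquad\widetilde H(0)-\inf\widetilde H\le Pm .$$

Set $x_0=0$ and

$$\rho=2P^2\epsilon,\qquad m=\lfloor\rho^{-2}\rfloor,\qquad f(y)=\rho^2\widetilde f(y/\rho)/P .$$

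For large $C$, the hypotheses give $\rho\le1/4$ and $m<Q^2$.

With probability $1-4\rho^2$, let $e_\xi=0$. Otherwise, draw $i$ uniformly and let $e_\xi$ be $1/(4\rho)$ times the basis vector of the label $(i,n_i)$. Then $\|\mathbb Ee_\xi\|_1=\rho$ and $\mathbb E\|e_\xi\|_1^2=1/4$. All constants in Theorem 3 are at most $1$, and

$$F(x)=\rho^2\widetilde H(x/\rho)/P .$$

By Lemma 8, $\|\nabla F(x)\|\ge\rho/P^2=2\epsilon$ whenever $x/\rho$ is $Q$-good.

**All queries are good.** For large $C$, the sample budget is at most $m/(16\rho^2)$. Give the algorithm all its samples in advance. By Markov's inequality, with probability at least $3/4$ they involve a set $I$ of at most $m$ members. Condition on such samples, including their labels. Pad the run so that the output is the $Q$-th query.

First, replace $O_{i,n_i}$ by an independent Haar matrix for every $i\notin I$. Let $\beta>0$ be the Haar measure of the set from which $R_i$ is drawn. Given $O$, the original law of $(O_{i,n})_n$ has density

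$$\frac1{n_0\beta}\sum_n\mathbf 1\{\|O_{i,n}-O\|\le1/D\}$$

with respect to product Haar measure. This density has variance at most $1/(n_0\beta)$. So the replacement changes the joint law of $O$ and the run by at most $M/\sqrt{n_0\beta}$ in total variation. Choosing $n_0$ after $D$, we make this at most $0.05$.

After the replacement, only $H_0$ and the $h_{i,n_i}$ with $i\in I$ depend on $O$. Regard all other label functions, and the matrices $R_i$, as part of the algorithm's random seed.

Run a simulation that answers query $q$ with the truncated functions in item 1 of Lemma 8. The $q$-th simulated query depends only on the seed and $\mathcal K_q$. Given these, $\mathcal N_q$ is a uniformly random subspace of $\mathcal K_q^\perp$, and its dimension does not depend on $D$.

The number and the norms of the vectors $\phi(z_t)$ and $A_j$ are bounded independently of $D$. Their projections onto $\mathcal N_q$ therefore have second moments of order $1/D$. By Markov's inequality and a union bound, for large $D$, with probability at least $0.95$ the $q$-th simulated query, rescaled by $1/\rho$, is $q$-good for every $q\le Q$.

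On this event, item 1 of Lemma 8 shows by induction that the simulation agrees with the run. So in the original problem, $\widehat x/\rho$ is $Q$-good with probability at least $\frac34\cdot0.9>\frac12$.

Hence $\mathbb E\|\nabla F(\widehat x)\|>\epsilon$ on average over the random instance, and therefore for some fixed instance. ∎
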